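# A short proof of leader-follower synchronization for parabolic equations with averaged boundary feedback and in-domain coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the synchronization theorem of Kabalan, Ferrante, Casadei, Cristofaro and Prieur. It concerns identical one-dimensional reaction-diffusion equations, coupled inside the domain, some of which feed their mean tracking error back through a Neumann boundary condition. The mean error solves a closed ordinary differential equation, so exponential synchronization reduces to the stability of two matrices. For common gains and a connected undirected follower graph, Lagrange's identity then yields the theorem, including its matrix inequality, with an explicit coupling gain. Connectivity of the follower graph is also used in the original proof, and an example shows that connectivity through the leader cannot replace it.

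## I. Introduction

### A. Background and contributions

Steering a network towards a leader by acting on only some of its nodes is known as pinning control. For finite-dimensional agents, the usual criteria involve the smallest eigenvalue of a Laplacian plus a diagonal matrix [1], [2]. Bounds on this eigenvalue can be found in [3].

For parabolic agents with boundary control, a matrix inequality ensuring synchronization was derived in [4] from a Lyapunov functional and Wirtinger's inequality. In [5], this method was applied to networks in which only $s$ of the $N$ followers are controlled. There, Theorem 1 states that a matrix inequality implies synchronization. The main result, Theorem 2, gives a range of parameters for which some coupling gain satisfies that inequality. The argument of [5], which is the only one we know of, combines generation and perturbation theorems for semigroups, an operator Lyapunov theorem, Wirtinger's inequality, a Schur complement and Finsler's lemma.

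Of these tools we keep only the Schur complement, written as the completion of a square. The others are replaced by two observations.

i) The feedback involves only the zeroth cosine coefficient of the error. The equations for the coefficients are therefore triangular, and one application of variation of constants gives both decay and well-posedness.

ii) The quadratic form that remains on the graph is bounded below by a sum of squares, by Lagrange's identity.

This proves both theorems of [5] without using any result of that paper. The same steps give an explicit coupling gain and the exact range of common boundary gains for which synchronization is achievable. In Theorem 2, "connected" refers to the graph of the followers. The proof in [5] uses this property, although the statement there names the graph that includes the leader. Remark 1 shows that the statement is false under the weaker reading, and settles the case of arbitrary follower graphs.

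The ingredients are classical. Modal decomposition is a standard method in boundary stabilization [6], [7], and is applied to coupled reaction-diffusion equations in [8]. Lemma 1 below is a pinning estimate of the type studied in [2], [3], and we claim no priority for the bound itself. Our contribution is the resulting proof.

Section II sets up the model and Section III reduces it to two matrices. The main theorem is proved in Section IV. Section V works out an example, and Section VI concludes.

### B. Preliminaries

*1) Notation:* We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|$ for the norm of $\mathbf L^2(0,1;\mathbb R^N)$, and $\mathbf 1$ for the vector of ones. The relations $\succ$ and $\prec$ denote definiteness of symmetric matrices. A matrix $X$ is *Hurwitz* if its eigenvalues have negative real parts, or equivalently if $\exp(tX)$ decays exponentially. This holds whenever $PX+X^TP\prec0$ for some $P\succ0$, as one sees by evaluating the form on an eigenvector of $X$.

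*2) Graph theory:* The Laplacian $L$ of an undirected graph on $N\ge2$ nodes is the symmetric matrix for which $v^TLv$ is the sum of $(v_i-v_j)^2$ over the edges. Thus $L\succeq0$ and $L\mathbf 1=0$. If the graph is connected, then $\mathbf 1$ spans $\ker L$, so the second smallest eigenvalue $\lambda$ of $L$ (the algebraic connectivity [9]) is positive. With $\bar v$ the average of the entries of $v$,

$$
v^TLv\ \ge\ \lambda|v-\bar v\mathbf 1|^2=\frac{\lambda}{N}\sum_{i<j}(v_i-v_j)^2. \tag{1}
$$

## II. Problem statement

Let $\beta>0$, $\alpha\in\mathbb R$, $N\ge2$ and $1\le s\le N$. Let $L=(l_{ij})$ be the Laplacian of the undirected graph $\mathcal G_{in}$ of the followers. Put $m_i=1$ for $i\le s$ and $m_i=0$ otherwise. In the model of [5], the leader $z_l$ and the followers $z_1,\dots,z_N$ evolve on $0<x<1$ according to

$$
\partial_tz_l=\beta\partial_x^2z_l+\alpha z_l+f,\qquad
\partial_tz_i=\beta\partial_x^2z_i+\alpha z_i+g_i\sum_{j=1}^Nl_{ij}z_j+f,
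$$

where $f$ is a common source. The boundary conditions are

$$
\partial_xz_l(0,t)=\partial_xz_l(1,t)=\partial_xz_i(1,t)=0,\qquad
\partial_xz_i(0,t)=k_im_i\int_0^1(z_i-z_l)\,dx.
$$

The gains $g_i$ and $k_i$ are real. Set

$$
M=\operatorname{diag}(m_i),\quad G=\operatorname{diag}(g_i),\quad \bar K=\operatorname{diag}(k_im_i),\quad A=\alpha I+GL.
$$

Since $L\mathbf 1=0$, the vector $e$ of the errors $e_i=z_i-z_l$ satisfies

$$
e_t=\beta e_{xx}+Ae,\qquad e_x(0,t)=\bar K\int_0^1e\,dx,\qquad e_x(1,t)=0. \tag{2}
$$

A *solution* of (2) is a function $e\in C([0,\infty);\mathbf L^2(0,1;\mathbb R^N))$ such that

$$
\frac{d}{dt}\int_0^1e\varphi=\beta\int_0^1e\varphi''+A\int_0^1e\varphi-\beta\varphi(0)\bar K\int_0^1e \tag{3}
$$

for every $\varphi\in\mathbf H^2(0,1)$ with $\varphi'(0)=\varphi'(1)=0$. Classical solutions satisfy (3), by two integrations by parts. So do the semigroup trajectories considered in [5], because the time-integrated form of (3) passes to locally uniform limits in $\mathbf L^2$.

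The network *synchronizes* if there are $C,\delta>0$ such that $\|e(t)\|\le C\exp(-\delta t)\|e(0)\|$ for every solution and all $t\ge0$.

## III. Partially controlled parabolic systems

Define

$$
c_n(t)=\int_0^1e(x,t)\cos(n\pi x)\,dx,\qquad A_0=A-\beta\bar K,\qquad A_n=A-\beta n^2\pi^2I\quad(n\ge1).
$$

Taking $\varphi=\cos(n\pi x)$ in (3) gives the triangular system

$$
\dot c_0=A_0c_0,\qquad \dot c_n=A_nc_n-\beta\bar Kc_0\quad(n\ge1). \tag{4}
$$

**Proposition 1.** *Problem (2) has a unique solution for each initial state in $\mathbf L^2$. The network synchronizes if and only if $A_0$ and $A_1$ are Hurwitz.*

*Proof. Sufficiency.* Choose $C\ge1$ and $0<\delta\le\beta\pi^2$ such that, for $t\ge0$,

$$
|\exp(tA_0)|\le C\exp(-\delta t),\qquad |\exp(tA_1)|\le C\exp(-2\delta t).
$$

For $n\ge1$ we have $A_n=A_1-\beta\pi^2(n^2-1)I$, so $|\exp(tA_n)|\le C\exp(-\delta(n^2+1)t)$. Moreover,

$$
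\int_0^t\exp\big(-\delta(n^2+1)(t-\tau)-\delta\tau\big)\,d\tau\le\frac{\exp(-\delta t)}{\delta n^2}.
$$

Variation of constants in (4) therefore gives

$$
|c_n(t)|\le C\exp(-\delta t)\left(|c_n(0)|+\frac{C\beta|\bar K|}{\delta n^2}\,|c_0(0)|\right),\qquad n\ge1, \tag{5}
$$

while $|c_0(t)|\le C\exp(-\delta t)|c_0(0)|$. Squaring and summing, we obtain synchronization from Parseval's identity $\|e\|^2=|c_0|^2+2\sum_{n\ge1}|c_n|^2$.

*Well-posedness.* Uniqueness follows from (4). For existence we may assume that $A_0$ and $A_1$ are Hurwitz, since multiplying $e$ by $\exp(-\omega t)$ replaces $\alpha$ by $\alpha-\omega$. Define the $c_n$ by (4), starting from the coefficients of the initial state. By (5), the series $c_0+2\sum_{n\ge1}c_n\cos(n\pi x)$ converges in $\mathbf L^2$, uniformly in $t$. Its sum satisfies the integrated form of (3) for every cosine. It then does so for every admissible $\varphi$, because the cosine series of such a $\varphi$ converges in $\mathbf H^2$.

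*Necessity.* Let $v\in\mathbb R^N$. The constant initial state $v$ gives $c_0(t)=\exp(tA_0)v$. The initial state $2v\cos(\pi x)$ gives $c_0\equiv0$ and $c_1(t)=\exp(tA_1)v$. Synchronization forces both to tend to zero. ∎

The matrix condition of [5] contains these two stability conditions, as two test vectors show.

**Theorem 1** ([5, Theorem 1]). *Suppose that, for some $P\succ0$,*

$$
\Omega:=\begin{bmatrix}-\frac{\beta\pi^2}{2}P&\beta P\bar K\\[2pt] \beta(P\bar K)^T&PA_0+A_0^TP\end{bmatrix}\prec0. \tag{6}
$$

*Then the network synchronizes.*

*Proof.* Evaluating $\Omega$ on the vectors $(0,v)$ and $(v,v)$ gives, respectively,

$$
PA_0+A_0^TP\prec0,\qquad PA+A^TP-\tfrac{\beta\pi^2}{2}P\prec0.
$$

The second inequality implies $PA_1+A_1^TP=PA+A^TP-2\beta\pi^2P\prec0$. Hence $A_0$ and $A_1$ are Hurwitz, and Proposition 1 applies. ∎

## IV. Conditions for synchronization

From now on we work in the setting of [5, Theorem 2], namely

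$$
\beta=1,\qquad P=I,\qquad G=gI,\qquad \bar K=kM. \tag{7}
$$

Put $\kappa=k-k^2/\pi^2$ and, for $r\in\mathbb R$,

$$
H(r)=rM-\alpha I-gL.
$$

Then $A_0=-H(k)$. Since $M^2=M$, completing the square gives

$$
\begin{bmatrix}u\\ v\end{bmatrix}^T\Omega\begin{bmatrix}u\\ v\end{bmatrix}
=-\frac{\pi^2}{2}\Big|u-\frac{2k}{\pi^2}Mv\Big|^2-2v^TH(\kappa)v. \tag{8}
$$

So (6) holds exactly when $H(\kappa)\succ0$. (The lower right block of $\Omega$ contains $2gL$, which is written as $gL$ in [5, Section IV]. This only rescales $g$.)

### A. Fully controlled case

Let $s=N$ and $g\le0$. For any graph, the smallest eigenvalue of $H(r)$ is then $r-\alpha$. Hence (6) holds if and only if $\alpha<\kappa$, independently of $g$, which recovers [5, Lemma 1]. By Proposition 1, the network synchronizes if and only if $\alpha<\min\{k,\pi^2\}$.

### B. Partially controlled case

When $s<N$, the diagonal matrix $rM-\alpha I$ may be indefinite. The next lemma shows that a positive trace is enough if the coupling is strong. The results below also allow $s=N$.

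**Lemma 1.** *Let $\mathcal G_{in}$ be connected and let $rs>\alpha N$. Then $H(r)\succ0$ whenever $g<-\gamma(r)$, where*

$$
\gamma(r)=\frac{N\max\{0,\alpha(r-\alpha)\}}{\lambda\,(rs-\alpha N)}.
$$

*Proof.* Put $q_i=rm_i-\alpha$, $\sigma=\sum_iq_i=rs-\alpha N>0$ and $\theta=\max\{0,\alpha(r-\alpha)\}$. Expanding the squares verifies Lagrange's identity, which holds for weights of any sign:

$$
\sigma\sum_iq_iv_i^2=(q^Tv)^2+\sum_{i<j}q_iq_j(v_i-v_j)^2.
$$

Each product $q_iq_j$ is either a square or equal to $-\alpha(r-\alpha)$, so $q_iq_j\ge-\theta$. Adding $-g\sigma v^TLv$ and using (1), we get

$$
\sigma\,v^TH(r)v\ \ge\ (q^Tv)^2+\Big(\frac{-g\sigma\lambda}{N}-\theta\Big)\sum_{i<j}(v_i-v_j)^2.
$$

The coefficient of the sum is positive because $g<-\gamma(r)$. The right side can therefore vanish only if $v=a\mathbf 1$ and $q^Tv=a\sigma=0$, that is, only if $v=0$. ∎

The main result follows.

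**Theorem 2** ([5, Theorem 2], with an explicit gain). *Assume (7), let $\mathcal G_{in}$ be connected, and suppose that*

$$
\alpha<\frac{s\pi^2}{4N},\qquad \Big|k-\frac{\pi^2}{2}\Big|<\frac{\pi}{2}\sqrt{\pi^2-\frac{4N}{s}\alpha}. \tag{9}
$$

*Then there is $g<0$ for which (6) holds and the network synchronizes. In fact, every $g<-\gamma(\kappa)$ has this property.*

*Proof.* Conditions (9) are equivalent to $(k-\pi^2/2)^2<\pi^4/4-\pi^2N\alpha/s$, that is, to $\kappa s>\alpha N$. For $g<-\gamma(\kappa)$, Lemma 1 gives $H(\kappa)\succ0$. Then (8) gives (6), and Theorem 1 gives synchronization. ∎

Using Lemma 1 with $r=k$ instead gives the exact range of parameters.

**Corollary 1.** *Assume (7) and let $\mathcal G_{in}$ be connected. The network synchronizes for some $g\in\mathbb R$ if and only if $\alpha<\pi^2$ and $ks>\alpha N$. In that case it does so for every $g<-\gamma(k)$.*

*Proof.* The matrices $A_0=-H(k)$ and $A_1=(\alpha-\pi^2)I+gL$ are symmetric. By Proposition 1, the network synchronizes exactly when both are negative definite. Evaluating their forms on $\mathbf 1$ shows that the two conditions are necessary. Lemma 1 and $L\succeq0$ show that they suffice when $g<-\gamma(k)$. ∎

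**Remark 1.** The statement of [5, Theorem 2] asks that the graph including the leader be connected. Its proof uses $\ker L=\operatorname{span}\{\mathbf 1\}$, which is connectivity of $\mathcal G_{in}$. The weaker hypothesis does not suffice. Take $N=3$, $s=2$, $k=1$ and $\alpha=1/2$, and let $\{2,3\}$ be the only edge of $\mathcal G_{in}$. Every follower has a path to the leader, and (9) holds because $\kappa s=2-2/\pi^2>3/2=\alpha N$. However, $v=(0,1,1)$ gives $v^TA_0v=0$ for every $g$. So the symmetric matrix $A_0$ has a nonnegative eigenvalue, and some errors do not tend to zero.

For an arbitrary follower graph, let component $c$ have $N_c$ nodes, of which $s_c$ are controlled. Under (7), inequality (6) holds for some $g<0$ if and only if $\kappa s_c>\alpha N_c$ for every $c$. Indeed, $H(\kappa)$ is block diagonal over the components. Necessity follows by evaluating each block on its vector of ones. Sufficiency is immediate for blocks of size one, and follows for the others from Lemma 1, whose proof also covers $s_c=0$.

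## V. Numerical example

The network simulated in [5] has $N=5$, $s=3$ and edges $\{1,3\}$, $\{2,4\}$, $\{3,4\}$, $\{4,5\}$. Its Laplacian has characteristic polynomial $\mu(\mu-1)(\mu^3-7\mu^2+13\mu-5)$. The cubic factor is negative on $[0,1/2]$, so $\lambda>1/2$. Gains can now be chosen by hand.

- For $\alpha=0$ and $k=3$, the values used in [5], we have $\gamma(\kappa)=0$. Every $g<0$ satisfies (6).
- For $\alpha=1$ and $k=3$, we have $\kappa\approx2.088$ and $\gamma(\kappa)<10(\kappa-1)/(3\kappa-5)<9$. Every $g\le-9$ satisfies (6).
- For $\alpha=3$ and $k=10$, conditions (9) fail. Since $\gamma(k)<14$, Corollary 1 still gives synchronization for every $g\le-14$.

## VI. Conclusion and future outlook

The synchronization theorems of [5] follow from the closed equation for the mean error and from Lagrange's identity. The reduction relies on the feedback weight being an eigenfunction of the spatial operator, and on the agents being identical and linear. For other weights, or for semilinear agents, the triangular structure (4) is generally lost. It would be interesting to know how much of the exact criterion survives in those settings.
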